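# Building a Relaxed Extragradient Step from Shorter Steps: The Exact Number of Auxiliary Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be an $\alpha$-inverse-strongly monotone mapping on $\mathbb R^d$, and let $0<\lambda<2\alpha$. We ask whether $I-\lambda A$ can be assembled in a space $\mathbb R^m\supset\mathbb R^d$ from steps with a smaller ratio $\lambda/\alpha$. Compositions, countable convex combinations, contractions and affine nonexpansive mappings may be used freely. We prove that the least $m$ which serves for every $A$ is $d$ if $\lambda<\alpha$, and $2d$ if $\lambda\ge\alpha$. In the second case a typical $A$, in the sense of Baire category, requires dimension $2d$. For $d\ge3$ and $\lambda>\alpha$, some steps cannot even be approximated below dimension $2d$ by compositions of uniformly shorter steps, projections and resolvents. For $d\ge 3$, the method also extends the obstruction of Belk–Connelly and Cheng–Tan–Zheng for continuous contractions of point configurations.

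## 1. Introduction

Throughout, $C$ denotes a nonempty closed convex set in a real Hilbert space $H$, and $P_C$ denotes the metric projection onto it. For $\tau\in(0,1)$, a mapping $h$ is *$\tau$-averaged* if
$$h=(1-\tau)I+\tau S \tag{1.1}$$
with $S$ nonexpansive. The $1/2$-averaged mappings are called *firmly nonexpansive*. They include $P_C$ and the resolvent $T_r^F$ of an equilibrium bifunction $F$ satisfying the standard assumptions of [1].

A mapping $A$ is *$\alpha$-inverse-strongly monotone* when $Q=\alpha A$ is firmly nonexpansive. In that case
$$I-\lambda A=I-2\sigma Q,\qquad \sigma=\frac{\lambda}{2\alpha}. \tag{1.2}$$
For $0<\lambda<2\alpha$, the mappings (1.2) are exactly the $\sigma$-averaged ones. We therefore regard $\sigma$ as the length of the step.

Ceng et al. [2] reduced a general system of variational inequalities to the fixed-point problem for
$$G=P_C(I-\lambda A)P_C(I-\mu B). \tag{1.3}$$
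Dong et al. [3] combined $G$ with an equilibrium resolvent, a contraction and a countable family $\{T_i\}$ of nonexpansive mappings. With the viscosity term omitted, their iteration is
$$x_{n+1}=\beta_nx_n+(1-\beta_n)\big[(1-\sigma_n)I+\sigma_nW_n\big]GT^F_{r_n}x_n, \tag{1.4}$$
where $W_n$ is a convex combination of $T_1,\dots,T_n$. Their hypotheses allow every $\lambda<2\alpha$ and force $\sigma_n>1/2$. Thus (1.4) contains steps that are longer than projections and resolvents. Are such steps indispensable, or can a more elaborate hybrid scheme reproduce them from shorter ones?

To make the question precise, let $\mathcal S_\sigma(\mathbb R^m)$ be the smallest family of self-mappings of $\mathbb R^m$ with the following properties:

(S1) it contains every $\tau$-averaged mapping with $\tau<\sigma$;

(S2) it contains every affine nonexpansive mapping and every contraction with coefficient less than $1$;

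(S3) it is closed under composition;

(S4) it is closed under finite convex combinations and pointwise convergent countable ones.

For $k\le d\le m$ we regard $\mathbb R^k\subset\mathbb R^d\subset\mathbb R^m$ as coordinate subspaces. A *$\sigma$-realization* of $T:\mathbb R^d\to\mathbb R^d$ in $\mathbb R^m$ is a member of $\mathcal S_\sigma(\mathbb R^m)$ which equals $T$ on $\mathbb R^d$. It uses $m-d$ auxiliary variables.

Earlier work on averaged mappings goes from the factors to the result. Ogura and Yamada [4] and Combettes and Yamada [5] bounded the averagedness constants of compositions and convex combinations. Huang et al. [6] proved that the bound for two factors is tight, and Song and Wang [7] classified mappings by their best constant. In the converse direction, Oikhberg [8] characterized the products of orthogonal projections among linear operators of norm less than one on a separable Hilbert space.

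The results closest to ours come from discrete geometry. Alexander [9] showed that a contraction of a finite configuration in $\mathbb R^d$ can be carried out continuously in $\mathbb R^{2d}$. Bezdek and Connelly [10] used this motion to prove the planar Kneser–Poulsen conjecture. Belk and Connelly [11], and independently Cheng et al. [12], proved that $2d$ cannot be lowered. Their example, a simplex with flaps, exactly reverses certain difference vectors, so it corresponds to the endpoint $\sigma=1$. Their argument concerns continuous motions, and does not cover finite jumps or convex combinations.

In this paper we determine the number of auxiliary variables for every $\sigma\in(0,1)$. No auxiliary variable is needed if $\sigma<1/2$. If $\sigma\ge1/2$ and $Q$ takes values in $\mathbb R^k$, exactly $k$ are needed in the worst case. Sufficiency is a short discretization of Alexander's motion, and our main contribution is necessity. We borrow from [11, 12] the use of normal directions as rigid flaps, and from Shephard [13] the propagation of a common ratio along chains of triangles. These produce a scalar invariant which is affine under convex combinations. The Borsuk–Ulam theorem then limits how far one step can lower it.

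## 2. Preliminaries

When two points $x,x'$ are understood, we write $\Delta x=x-x'$ and $\Delta Y=Yx-Yx'$. A $\tau$-averaged mapping $h$ satisfies (see [14])
$$\|\Delta h\|^2\le\|\Delta x\|^2-\frac{1-\tau}{\tau}\|\Delta x-\Delta h\|^2. \tag{2.1}$$
In particular, if $h$ preserves the distance between two points, it preserves their difference.

For a convex function $g:\mathbb R^d\to\mathbb R$, put $Q_g=I-(I+\partial g)^{-1}$. This mapping is firmly nonexpansive, it is the gradient of the Moreau envelope of $g$, and
$$Q_g(z+v)=v\quad\text{whenever }v\in\partial g(z). \tag{2.2}$$
If $g$ is the support function of a compact convex set $K$, then $Q_g=P_K$ (see [14]).

**Lemma 2.1** (Kirszbraun–Valentine; see [15]). *A nonexpansive mapping from a subset of $H$ into $H$ has a nonexpansive extension to $H$. Consequently, the same holds for $\tau$-averaged mappings.*

**Lemma 2.2** (Borsuk–Ulam; see [16]). *If $w$ is a continuous mapping from the unit sphere of $\mathbb R^k$ into a Euclidean space of dimension less than $k$, then $w(\xi)=w(-\xi)$ for some $\xi$.*

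Two distinct points $v,v'$ of a finite set $V\subset\mathbb R^k$ are called *neighbours* if some point $z$ has exactly $v$ and $v'$ as its nearest points in $V$. For $k\ge3$, part (2) of the next lemma is the classical indecomposability of simplicial polytopes [13].

**Lemma 2.3.** *Let $1\le k\le d$ and $\eta\in(0,1)$. There are finite sets $E\subset V\subset\mathbb R^k$, with $V=E$ if $k\ne2$, such that:*

(1) *$E$ lies in the unit sphere, every unit vector of $\mathbb R^k$ is within $\eta$ of $E$, and the points of $V\setminus E$ have norm $2$;*

(2) *if $\psi:V\to\mathbb R^d$ satisfies $\psi(v)-\psi(v')\in\mathbb R(v-v')$ for all neighbours $v,v'$, then $\psi(v)=av+b$ for some $a\in\mathbb R$ and $b\in\mathbb R^d$.*

*Proof.* For $k=1$, take $V=E=\{-1,1\}$.

In general, write $\psi(v)-\psi(v')=a_{vv'}(v-v')$ for neighbours. If three noncollinear points are pairwise neighbours, adding these relations around the triangle shows that the three coefficients coincide.

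Let $k\ge3$. By perturbing a finer net, choose an $\eta$-net $E$ of the sphere with at least $k+1$ points, no $k+1$ of which lie in a hyperplane. Then $\operatorname{conv}E$ is a simplicial polytope with vertex set $E$. The points of $E$ nearest to $z$ are those which maximize $\langle z,\cdot\rangle$, so the endpoints of each edge are neighbours. Every facet is a simplex of dimension at least $2$, hence its edges have a common coefficient. Adjacent facets share an edge, and the adjacency graph of the facets is connected. So all edges have the same coefficient, which gives (2).

Let $k=2$, and identify $\mathbb R^2$ with $\mathbb C$. For a large $n\ge4$ put
$$e_j=e^{2\pi ij/n},\qquad f_j=2e^{2\pi i(j+1/2)/n},\qquad E=\{e_j\},\qquad V=E\cup\{f_j\}.$$
A small positive multiple of $f_j$ shows that $e_j,e_{j+1}$ are neighbours. Since $2\cos(\pi/n)>1$, a large multiple of $e_{j+1}$ shows that $f_j,f_{j+1}$ are neighbours.

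On the open ray with argument $2\pi(j+1/4)/n$, the unique nearest points of $E$ and of $V\setminus E$ are $e_j$ and $f_j$. The former is closer near the origin and the latter is closer far away. They are therefore equidistant from some point of the ray, and so they are neighbours. By symmetry, so are $e_{j+1},f_j$.

The nondegenerate triangles $e_je_{j+1}f_j$ and $f_jf_{j+1}e_{j+1}$ form a chain which covers $V$, and consecutive triangles share an edge. This gives (2). $\square$

## 3. Main Results

**Theorem 3.1.** *Let $1\le k\le d$, let $0<\tau<\sigma<1$, and let $Q:\mathbb R^d\to\mathbb R^d$ be firmly nonexpansive with values in $\mathbb R^k$.*

(i) *If $\sigma<1/2$, then $I-2\sigma Q$ is a finite composition of $\tau$-averaged self-mappings of $\mathbb R^d$.*

(ii) *If $m\ge d+k$, then $I-2\sigma Q$ is the restriction of a finite composition of $\tau$-averaged self-mappings of $\mathbb R^m$, followed by the orthogonal projection onto $\mathbb R^d$.*

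(iii) *There is a convex function $g:\mathbb R^d\to\mathbb R$, with $Q_g$ taking values in $\mathbb R^k$, such that for every $\sigma\in[1/2,1)$ and every $m$ with $d\le m<d+k$, the mapping $I-2\sigma Q_g$ has no $\sigma$-realization in $\mathbb R^m$.*

*Proof.* Step 1 proves (i) and (ii). Steps 2–6 prove (iii).

*Step 1. The constructions.*

Put $v=Qx$ and $u=x-Qx$. Then $\langle\Delta u,\Delta v\rangle\ge0$ and $(I-2\sigma Q)x=u+(1-2\sigma)v$. For $q\in\mathbb C$ define
$$X_qx=\big(u+(\operatorname{Re}q)v,\ (\operatorname{Im}q)v\big)\in\mathbb R^d\times\mathbb R^k.$$
We have
$$\|\Delta X_q\|^2=\|\Delta u\|^2+2(\operatorname{Re}q)\langle\Delta u,\Delta v\rangle+|q|^2\|\Delta v\|^2. \tag{3.1}$$
Suppose that $|q'|\le|q|$ and $\operatorname{Re}q'\le\operatorname{Re}q$. By (3.1), the assignment $X_qx\mapsto X_{q'}x$ is well defined and nonexpansive. Lemma 2.1 gives a $\tau$-averaged self-mapping $h$ of $\mathbb R^m$, for any $m\ge d+k$, with
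$$hX_q=X_{(1-\tau)q+\tau q'}. \tag{3.2}$$
If $q$ and $q'$ are real, we may take $m=d$.

For (i), choose $N$ so large that $\zeta=(1-2\sigma)^{1/N}\ge1-\tau$. Apply (3.2) with $q=\zeta^{j-1}$ and $q'=q(1-(1-\zeta)/\tau)$, for $1\le j\le N$. This leads from $X_1=I$ to $X_{1-2\sigma}$.

For (ii), let $\theta>0$ be small, and put $\zeta=1-\tau+\tau e^{i\theta}$ and $\omega=\arg\zeta$. Let $N$ be the largest integer with $N\omega\le\pi-\theta$. As $\theta\to0$ we have $\omega/\theta\to\tau$ and $|\zeta|=1-O(\theta^2)$, so $\zeta^N\to-1$. Fix $\theta$ such that $\operatorname{Re}\zeta^N<1-2\sigma$.

For $1\le j\le N$, the numbers $q=\zeta^{j-1}$ and $q'=qe^{i\theta}$ have equal moduli and increasing arguments in $[0,\pi]$. Hence (3.2) leads from $X_{\zeta^{j-1}}$ to $X_{\zeta^j}$. Stop at the first $j$ with $\operatorname{Re}\zeta^j\le1-2\sigma$. Replacing the last mapping by a suitable convex combination of it with $I$, we reach some $X_q$ with $\operatorname{Re}q=1-2\sigma$. Projection onto $\mathbb R^d$ now gives (ii).

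From here on we assume $d\le m<d+k$.

*Step 2. A test configuration with tolerance $\kappa\in(0,1)$.*

Take $E$ and $V$ from Lemma 2.3 with $\eta=\kappa/4$, and fix distinct $v_1,v_2\in E$. For $\psi:V\to\mathbb R^d$ put
$$a(\psi)=\frac{\langle\psi(v_1)-\psi(v_2),v_1-v_2\rangle}{\|v_1-v_2\|^2},\qquad
e(\psi)=\max_{\text{neighbours }v,v'}\operatorname{dist}\big(\psi(v)-\psi(v'),\mathbb R(v-v')\big).$$
The function $e$ is a seminorm on a finite-dimensional space. By Lemma 2.3, the linear expressions $\psi(v)-\psi(v')-a(\psi)(v-v')$ vanish on its null space. Hence there is $M>0$ such that
$$\|\psi(v)-\psi(v')-a(\psi)(v-v')\|\le M e(\psi)\|v-v'\|\qquad\text{for all }\psi\text{ and all }v,v'\in V. \tag{3.3}$$

For each pair of neighbours, choose a point $z_{vv'}$ as in the definition. There is $s\in(0,1]$ such that, for every such pair, both $v$ and $v'$ are nearest points of $V$ to $z_{vv'}+y$ whenever $y\in\mathbb R^d$, $y\perp v-v'$ and $\|y\|\le s$. Set
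$$L=\frac{16M}{s\kappa},\qquad \ell=L\big(3+\max\|z_{vv'}\|\big),$$
$$p(z)=\max_{v\in V}\Big\{\langle z,v\rangle-\frac L2\big(\|v\|^2-1\big)\Big\},\qquad z\in\mathbb R^d. \tag{3.4}$$
A point $v$ attains this maximum exactly when it is a nearest point of $V$ to $z/L$, and in that case $v\in\partial p(z)$.

Let $Z_v$ be the set of all $z\in\mathbb R^d$ with $\|z\|\le\ell$ at which $v$ attains the maximum. We call $D_v=v+Z_v$ a *cell*. Each $Z_v$ contains a neighbourhood of $Lv$. Moreover, $0\in Z_v$ for every $v\in E$.

A nonexpansive mapping $Y:\mathbb R^d\to\mathbb R^m$ is called *adapted* if there is a linear isometry $R:\mathbb R^d\to\mathbb R^m$ such that $Y-R$ is constant on each cell. The cells have interior points, so $R$ is unique. For adapted $Y$ define
$$\varphi(v)=Y(z+v)-Rz\quad(z\in Z_v),\qquad \psi=R^*\varphi,\qquad a(Y)=a(\psi).$$
We have $\varphi=Y$ on $E$, and hence $|a(Y)|\le1$.

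*Step 3. If $Y$ is adapted, then*
$$\|R^*(Yv-Yv')-a(Y)(v-v')\|\le\frac\kappa2\|v-v'\|\quad\text{for all }v,v'\in E, \tag{3.5}$$
$$\|Yv-Yv'-a(Y)R(v-v')\|\le\kappa\|v-v'\|\quad\text{for some distinct }v,v'\in E. \tag{3.6}$$

Let $v,v'\in V$ be neighbours, and let $y\perp v-v'$ with $\|y\|\le s$. Nonexpansiveness at the points $L(z_{vv'}+y)+v$ and $Lz_{vv'}+v'$ gives
$$\|LRy+\varphi(v)-\varphi(v')\|^2\le L^2\|y\|^2+\|v-v'\|^2.$$
It follows that $2L\langle y,\psi(v)-\psi(v')\rangle\le\|v-v'\|^2\le16$. Maximizing over $y$, we obtain $e(\psi)\le8/(Ls)$. Now (3.3) and the choice of $L$ give (3.5).

The mapping $w=(I-RR^*)Y$ is nonexpansive, and its values lie in a space of dimension $m-d<k$. By Lemma 2.2, $w(\xi)=w(-\xi)$ for some unit vector $\xi\in\mathbb R^k$. Choose $v,v'\in E$ within $\eta$ of $\xi$ and $-\xi$, respectively. Then $\|v-v'\|\ge2-2\eta$, and
$$\|w(v)-w(v')\|\le2\eta\le\frac{\eta}{1-\eta}\|v-v'\|\le\frac\kappa2\|v-v'\|.$$
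Together with (3.5), this proves (3.6).

*Step 4. Let $Y:\mathbb R^d\to\mathbb R^m$ and $h:\mathbb R^m\to\mathbb R^m$ be nonexpansive, and suppose that $hY$ is adapted. Then:*

(a) *$h$ is not a contraction with coefficient less than $1$;*

(b) *if $h$ is affine, then $Y$ is adapted and $a(hY)=a(Y)$;*

(c) *if $h$ is $\tau$-averaged, then $Y$ is adapted and*
$$a(hY)\ge\chi_\tau(a(Y))-2\kappa,\qquad\text{where }\chi_\tau(t)=(1-\tau)t-\tau|t|; \tag{3.7}$$

(d) *if $h=\sum_it_ih_i$ is a finite or countable convex combination of nonexpansive mappings with all $t_i>0$, then each $h_iY$ is adapted and $a(hY)=\sum_it_ia(h_iY)$.*

Let $R$ be the isometry belonging to $hY$. For two points of one cell we have $\Delta(hY)=R\Delta x$, and therefore
$$\|\Delta x\|=\|\Delta(hY)\|\le\|\Delta Y\|\le\|\Delta x\|. \tag{3.8}$$
This proves (a).

For (b), let $U$ be the linear part of $h$. The operator $I-U^*U$ is positive semidefinite, so (3.8) gives $\Delta Y=U^*U\Delta Y=U^*R\Delta x$ on each cell. The differences of points of a cell fill a neighbourhood of $0$. Hence $U^*R$ is an isometry, by (3.8), and $Y$ is adapted. For arbitrary pairs of points we have $(U^*R)^*\Delta Y=R^*\Delta(hY)$, so $a(Y)=a(hY)$.

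For (c), formulas (2.1) and (3.8) show that $Y$ is adapted with the same $R$. Write $h$ as in (1.1). Take the pair $v,v'$ given by (3.6) for $Y$, and put $\nu=R(v-v')/\|v-v'\|^2$. Using (3.5) for $hY$ and (3.6) for $Y$ at this pair, we get
$$\begin{aligned}
a(hY)+\frac\kappa2&\ge\langle\Delta(hY),\nu\rangle\\
&\ge(1-\tau)\langle\Delta Y,\nu\rangle-\tau\|\Delta Y\|\,\|\nu\|\\
&\ge(1-\tau)\big(a(Y)-\kappa\big)-\tau\big(|a(Y)|+\kappa\big).
\end{aligned}$$
This implies (3.7).

For (d), two points of one cell satisfy
$$\|\Delta x\|^2=\sum_it_i\langle\Delta(h_iY),R\Delta x\rangle,\qquad\|\Delta(h_iY)\|\le\|\Delta x\|.$$
Hence $\Delta(h_iY)=R\Delta x$ for every $i$. So all the $h_iY$ are adapted with the same $R$, and the formula for $a(hY)$ follows from its definition.

*Step 5. Construction of $g$.*

Carry out Step 2 with $\kappa_j=1/(j+1)$ for $j\ge1$, and mark the resulting objects with the index $j$. The construction does not depend on $m$ or $\sigma$. Let $P$ be the orthogonal projection of $\mathbb R^d$ onto $\mathbb R^k$. Choose $b_j$ so large that
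$$\gamma_j(z)=b_j+p_j(z)-\tfrac12\|Pz\|^2$$
is positive for $\|z\|\le\ell_j$. The function $\gamma_j$ depends only on $Pz$, and the set $O_j=\{z\in\mathbb R^k:\gamma_j(z)>0\}$ is open and bounded. Choose $u_j\in\mathbb R^k$ such that the sets $u_j+O_j$ are pairwise disjoint, and define
$$g(u)=\tfrac12\|Pu\|^2+\sup_j\max\{0,\gamma_j(u-u_j)\}. \tag{3.9}$$
At each point at most one term in the supremum is positive, so $g$ is finite. It is a supremum of convex functions, because
$$\tfrac12\|Pu\|^2+\gamma_j(u-u_j)=p_j(u-u_j)+\langle u_j,u\rangle+b_j-\tfrac12\|u_j\|^2. \tag{3.10}$$
Since $g$ depends only on $Pu$, the values of $Q_g$ lie in $\mathbb R^k$.

If $z\in Z_{j,v}$, then $g$ coincides with (3.10) near $u_j+z$. Hence $u_j+v\in\partial g(u_j+z)$, and (2.2) gives
$$Q_g(2u_j+x)=u_j+v\qquad\text{for all }x\in D_{j,v}. \tag{3.11}$$

*Step 6. The invariant.*

Fix $\sigma\in[1/2,1)$. Let $\mathcal C$ be the family of nonexpansive mappings $Y:\mathbb R^d\to\mathbb R^m$ such that $Y(2u_j+\cdot)$ is adapted to the $j$th configuration for every $j$. For $Y\in\mathcal C$ put
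$$\underline a(Y)=\liminf_{j\to\infty}a_j\big(Y(2u_j+\cdot)\big)\in[-1,1].$$
Call a nonexpansive self-mapping $h$ of $\mathbb R^m$ *admissible* if every nonexpansive $Y$ with $hY\in\mathcal C$ belongs to $\mathcal C$ and satisfies the implication
$$\underline a(Y)>1-2\sigma\ \Longrightarrow\ \underline a(hY)>1-2\sigma. \tag{3.12}$$
We check that the admissible mappings satisfy (S1)–(S4).

Contractions are admissible vacuously, by Step 4(a). Affine nonexpansive mappings are admissible by Step 4(b). Closure under composition is immediate from the definition.

Let $\tau<\sigma$ and $t\in(1-2\sigma,1]$. If $t\le0$, then $\chi_\tau(t)=t>1-2\sigma$. If $t>0$, then
$$\chi_\tau(t)=(1-2\tau)t>(1-2\sigma)t\ge1-2\sigma,$$
where the last inequality uses $\sigma\ge1/2$. Now let $h$ be $\tau$-averaged and $hY\in\mathcal C$. Step 4(c) gives $Y\in\mathcal C$. If $\underline a(Y)>1-2\sigma$, then (3.7) and $\kappa_j\to0$ give
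$$\underline a(hY)\ge\min\{\chi_\tau(t):\underline a(Y)\le t\le1\}>1-2\sigma.$$
So $h$ is admissible.

Finally, let $h=\sum_it_ih_i$ be a convex combination of admissible mappings with all $t_i>0$, and let $hY\in\mathcal C$. By Step 4(d), every $h_iY$ lies in $\mathcal C$, and hence $Y\in\mathcal C$. The numbers $a_j$ lie in $[-1,1]$, so Step 4(d) and Fatou's lemma give
$$\underline a(hY)\ge\sum_it_i\,\underline a(h_iY).$$
This implies (3.12).

Consequently every member of $\mathcal S_\sigma(\mathbb R^m)$ is admissible. The inclusion $\iota:\mathbb R^d\to\mathbb R^m$ lies in $\mathcal C$, and $\underline a(\iota)=1$. By (3.11), the mapping $\iota(I-2\sigma Q_g)$ also lies in $\mathcal C$. Its value at $2u_j+v$, for $v\in E_j$, is $(1-2\sigma)v$ plus a vector independent of $v$. Therefore
$$\underline a\big(\iota(I-2\sigma Q_g)\big)=1-2\sigma.$$
By (3.12), no admissible $h$ satisfies $h\iota=\iota(I-2\sigma Q_g)$. This proves (iii). $\square$

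Taking $k=d$ and using (1.2), we obtain the answer to the question in the introduction.

**Corollary 3.2.** *Let $d\ge1$, $0<\lambda<2\alpha$ and $\sigma=\lambda/(2\alpha)$. Consider the least $m\ge d$ such that $I-\lambda A$ has a $\sigma$-realization in $\mathbb R^m$ for every $\alpha$-inverse-strongly monotone $A:\mathbb R^d\to\mathbb R^d$. It equals $d$ if $\lambda<\alpha$, and $2d$ if $\lambda\ge\alpha$. The answer is unchanged if $A$ is required to be the gradient of a convex function.*

At $\sigma=1/2$, the extremal mapping $I-Q_g$ is itself an equilibrium resolvent, namely $T_1^F$ with $F(x,y)=g(y)-g(x)$.

We next show that the worst case is typical, even locally. Let $\mathcal F$ be the space of firmly nonexpansive self-mappings of $\mathbb R^d$, with the completely metrizable topology of locally uniform convergence.

**Theorem 3.3.** *There is a dense $G_\delta$ subset of $\mathcal F$ whose members $Q$ have the following property. If $\sigma\in[1/2,1)$ and $d\le m<2d$, then no member of $\mathcal S_\sigma(\mathbb R^m)$ agrees with $I-2\sigma Q$ on a nonempty open subset of $\mathbb R^d$.*

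*Proof.* Take $g$ from Theorem 3.1(iii) with $k=d$, and put $Q_0=Q_g-Q_g(0)$. Translations belong to $\mathcal S_\sigma(\mathbb R^m)$, so $I-2\sigma Q_0$ has no $\sigma$-realization in $\mathbb R^m$ either.

*Step 1. A typical $Q$ contains approximate copies of $Q_0$ in every ball.*

Let $O$ be an open ball and $n\ge1$. Let $\mathcal U(O,n)$ consist of those $Q\in\mathcal F$ for which there is a closed ball $\overline B(x_0,n\varepsilon)\subset O$, with $\varepsilon>0$, such that
$$\max_{\|x\|\le n}\Big\|\frac{Q(x_0+\varepsilon x)-Qx_0}{\varepsilon}-Q_0x\Big\|<\frac1n. \tag{3.13}$$
This set is open. To prove that it is dense, it suffices to approximate those $Q$ for which $S=2Q-I$ has a Lipschitz constant $\rho<1$.

Fix $x_0\in O$, and put $S_0=2Q_0-I$ and $c=2/(1-\rho)$. Define
$$\widetilde Sx=\begin{cases}Sx_0+\varepsilon S_0\big((x-x_0)/\varepsilon\big),&\|x-x_0\|\le n\varepsilon,\\ Sx,&\|x-x_0\|\ge cn\varepsilon.\end{cases}$$
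For $x$ in the first region and $y$ in the second,
$$\|\widetilde Sx-\widetilde Sy\|\le n\varepsilon+\rho\|y-x_0\|\le\|y-x_0\|-n\varepsilon\le\|x-y\|.$$
Thus $\widetilde S$ is nonexpansive, and Lemma 2.1 extends it to $\mathbb R^d$. The extension differs from $S$ by at most $2cn\varepsilon$. For small $\varepsilon$ we have $(I+\widetilde S)/2\in\mathcal U(O,n)$, which proves density.

The required $G_\delta$ set is the intersection of the sets $\mathcal U(O,n)$ over all $n$ and all balls with rational centre and radius.

*Step 2. Realizations survive rescaling.*

Let $Q$ lie in this intersection. Suppose that some $h\in\mathcal S_\sigma(\mathbb R^m)$ equals $I-2\sigma Q$ on a rational ball $O$. For each $n$, choose a centre $x_n$ and a scale $\varepsilon_n$ satisfying (3.13).

Fix a free ultrafilter on $\mathbb N$. For a nonexpansive $f:\mathbb R^m\to\mathbb R^m$ and any sequence of base points $y_n$, define
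$$f^\sharp(y)=\lim_n\frac{f(y_n+\varepsilon_ny)-f(y_n)}{\varepsilon_n},$$
where the limit is taken along the ultrafilter. This operation preserves each type of mapping in (S1) and (S2). It respects compositions, provided that the base points of the outer mapping are the images of the base points of the inner one. It also respects countable convex combinations, since the $i$th term is bounded by $t_i\|y\|$ uniformly in $n$.

Hence the nonexpansive mappings $f$ for which $f^\sharp\in\mathcal S_\sigma(\mathbb R^m)$ for every choice of base points satisfy (S1)–(S4). In particular, $h^\sharp\in\mathcal S_\sigma(\mathbb R^m)$. With $y_n=x_n$, formula (3.13) gives $h^\sharp=I-2\sigma Q_0$ on $\mathbb R^d$, a contradiction. $\square$

For compositions, the obstruction persists under approximation, however many factors are used. General contractions must now be excluded, because they are dense among the nonexpansive mappings.

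**Theorem 3.4.** *Let $3\le k\le d$ and $1/2\le\tau<\sigma<1$. There are a polytope $K\subset\mathbb R^k$, a finite set $Z\subset\mathbb R^d$ and $\delta>0$ such that*
$$\max_{x\in Z}\|hx-(x-2\sigma P_Kx)\|\ge\delta \tag{3.14}$$
*whenever $d\le m<d+k$ and $h$ is a finite composition of self-mappings of $\mathbb R^m$, each of which is $\tau$-averaged or affine nonexpansive.*

*Proof.* Take the test configuration from the proof of Theorem 3.1 with $\kappa=(\sigma-\tau)/2$. Here $V=E$, so (3.4) is the support function of $K=\operatorname{conv}E$. Each cell $D_v$ lies in $v+N_v$, where $N_v\subset\mathbb R^d$ is the normal cone of $K$ at $v$. Put $T=I-2\sigma P_K$. Only finitely many values of $m$ are involved, so we may fix $m$.

Let $\mathcal D$ be the family of mappings $Y:\mathbb R^d\to\mathbb R^m$ satisfying
$$\|\Delta T\|\le\|\Delta Y\|\le\|\Delta x\|\qquad\text{for all pairs of points}. \tag{3.15}$$

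*Step 1. Every $Y\in\mathcal D$ is adapted, and*
$$|a(Y)|\ge2\sigma-1-\kappa>0. \tag{3.16}$$

On $v+N_v$ the mapping $T$ is a translation, so $Y$ preserves distances there. The cone $N_v$ spans $\mathbb R^d$. Hence there is a linear isometry $R_v:\mathbb R^d\to\mathbb R^m$ with $Y(v+u)=Yv+R_vu$ for all $u\in N_v$.

Apply (3.15) to $v+tu$ and $v'+tu'$, where $u\in N_v$ and $u'\in N_{v'}$. Divide by $t$ and let $t\to\infty$. Since $T-I$ is bounded, we obtain
$$\|R_vu-R_{v'}u'\|=\|u-u'\|.$$
Thus $\langle R_vu,R_{v'}u'\rangle=\langle u,u'\rangle$. It follows that $R_v^*R_{v'}=I$, and so $R_v=R_{v'}$. Therefore $Y$ is adapted.

For the pair in (3.6) we have
$$(2\sigma-1)\|v-v'\|=\|Tv-Tv'\|\le\|Yv-Yv'\|\le\big(|a(Y)|+\kappa\big)\|v-v'\|,$$
which proves (3.16).

*Step 2. Extension of $a$.*

Let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis. Choose $x_0$ and $t>0$ such that $x_0$ and all the points $x_0+t\mathbf e_i$ lie in one cell. For an arbitrary mapping $Y$, define a linear mapping $R_Y$ and a number $a(Y)$ by
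$$R_Y\mathbf e_i=\frac{Y(x_0+t\mathbf e_i)-Yx_0}{t},\qquad a(Y)=\frac{\langle Yv_1-Yv_2,R_Y(v_1-v_2)\rangle}{\|v_1-v_2\|^2}. \tag{3.17}$$
This agrees with the earlier definition when $Y$ is adapted. It depends continuously on finitely many values of $Y$, and it is unchanged when a constant is added to $Y$. We have $a(\iota)=1$ and $a(\iota T)=1-2\sigma<0$.

*Step 3. No factor can cross the gap in (3.16).*

Suppose that no $Z$ and $\delta$ satisfy (3.14). Using increasing finite sets with dense union, and equicontinuity, we find compositions $h_n$ with $h_n\iota\to\iota T$ pointwise. For large $n$ we have $a(h_n\iota)<0$. Hence $h_n$ has a factor $f_n$ such that
$$a(Y_n)\ge0>a(f_nY_n),$$
where $Y_n$ is the composition of the preceding factors, restricted to $\mathbb R^d$.

Replace $Y_n$ by $Y_n-Y_n0$ and $f_n$ by $f_n(\cdot+Y_n0)-f_n(Y_n0)$. By the Arzelà–Ascoli theorem, along a subsequence $Y_n\to Y$ and $f_n\to f$ locally uniformly, where $f$ is $\tau$-averaged or affine nonexpansive. Since
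$$\|\Delta(h_n\iota)\|\le\|\Delta(f_nY_n)\|\le\|\Delta Y_n\|\le\|\Delta x\|,$$
both $Y$ and $fY$ lie in $\mathcal D$. Moreover $a(Y)\ge0\ge a(fY)$, so (3.16) gives
$$a(fY)\le1-2\sigma+\kappa.$$
On the other hand, $0\le a(Y)\le1$ and $\tau\ge1/2$. Step 4(b) or (c) in the proof of Theorem 3.1 therefore gives
$$a(fY)\ge1-2\tau-2\kappa.$$
Thus $2(\sigma-\tau)\le3\kappa$, contrary to the choice of $\kappa$. $\square$

**Corollary 3.5.** *Let $d\ge3$ and $1\le\theta<\lambda/\alpha<2$. There is an $\alpha$-inverse-strongly monotone mapping $A$ on $\mathbb R^d$ for which the mapping $G$ in (1.3), with $C=\mathbb R^d$ and $B=0$, has the following property. If $d\le m<2d$, then $G$ is not a pointwise limit on $\mathbb R^d$ of finite compositions in $\mathbb R^m$ of equilibrium resolvents and mappings $P_{C_j}(I-\lambda_jA_j)$, where $A_j$ is $\alpha_j$-inverse-strongly monotone and $0<\lambda_j\le\theta\alpha_j$.*

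*Proof.* Apply Theorem 3.4 with $k=d$, $\sigma=\lambda/(2\alpha)$ and $\tau=\theta/2$, and set $A=P_K/\alpha$. The projections, the resolvents and the mappings $I-\lambda_jA_j$ are all $\tau$-averaged. If they are defined only on subsets of $\mathbb R^m$, Lemma 2.1 extends them. $\square$

The last corollary shows that the phenomenon of [11, 12] occurs even when straight-line motion is contracting for almost the whole way.

**Corollary 3.6.** *Let $d\ge3$ and $\varepsilon\in(0,1/2)$. There are finite configurations $(p_i)$ and $(q_i)$ in $\mathbb R^d$, with $\|q_i-q_j\|\le\|p_i-p_j\|$ for all $i,j$, such that:*

(i) *all distances between the points $(1-t)p_i+tq_i$ are nonincreasing for $0\le t\le1-\varepsilon$;*

(ii) *there is no continuous motion from $(p_i)$ to $(q_i)$ in $\mathbb R^{2d-1}$ along which all distances are nonincreasing.*

*Proof.* Use the proof of Theorem 3.4 with $k=d$, $m=2d-1$, $\tau=1/2$ and $2\sigma=1/(1-\varepsilon)$. We take $q_i=Tp_i$. Then (i) holds for any choice of the $p_i$, by (3.1) with $Q=P_K$ and $q=1-2\sigma t\in[0,1]$.

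Let $Z_n$ be increasing finite sets with dense union, containing $0$ and the points used in (3.17). Suppose that (ii) fails for every $Z_n$. Along the corresponding motion, $a$ passes from $1$ to $1-2\sigma<0$. So there is a mapping $Y_n:Z_n\to\mathbb R^{2d-1}$ which satisfies (3.15) on $Z_n$ and has $a(Y_n)=0$. After a translation, $Y_n0=0$. A diagonal subsequence converges on $\bigcup_nZ_n$, and its limit extends by continuity to some $Y\in\mathcal D$ with $a(Y)=0$. This contradicts (3.16). $\square$

*Remark 3.7.* Theorem 3.4 is proved only for $k\ge3$ and only for compositions. We do not know whether it holds for $k=2$, or whether it remains true when convex combinations are allowed. Theorem 3.1, which concerns exact realization, has neither restriction.

The obstruction is finite-dimensional in nature. Step 1 in the proof of Theorem 3.1 works in $H\times H$ for every Hilbert space $H$. If $H$ is infinite-dimensional, then $H\times H$ is linearly isometric to $H$, and the linear mappings allowed in (S2) supply the auxiliary variables inside $H$ itself.
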